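# ON CERTIFIABLE DESCRIPTIONS OF POLYTOPES WITH EFFICIENT GENERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Call a formalism for describing convex sets *good* if membership of points and validity of inequalities both have *NP* certificates. Assume that co-*NP* ⊄ *AM*, as is the case unless the polynomial hierarchy collapses. We show that for every ε > 0 there is a sequence of centrally symmetric polytopes $P_N\subseteq\mathbb R^N$ that have a polynomial-time generator of violated inequalities, using polynomial advice, but that no good formalism approximates within a factor $N^{1/2-\varepsilon}$ by descriptions of polynomial length. The exponent is optimal, since one ellipsoid achieves $2\sqrt N$. For polytopes with ±1 vertices we prove the same statement with exponent 1/3 − ε.

Key Words: convex polytopes, separation, extended formulations, ellipsoids, list decoding, Arthur–Merlin games.

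## 1. INTRODUCTION

There are two standard ways of presenting a convex set to an optimization algorithm. One is to write it down in a fixed formalism, such as linear or semidefinite programming. The other is to supply a *generator*, a program that finds a violated inequality for any point outside the set. Karp and Papadimitriou [16] examined both. They showed that an NP-complete problem has no small facial description in *NP* unless *NP* = co-*NP*. They also showed that a small polynomial-time generator suffices for polynomial-time optimization (see also [11]), and they proposed this as a common method for the efficiently solvable problems.

The two presentations differ in an important respect. Every linear program denotes a convex set, whereas nothing in the text of a generator guarantees that its answers are consistent with one. It is natural to ask whether some formalism offers this guarantee and still expresses, at least approximately, everything that efficient generators do.

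Candidates have been eliminated one at a time. The work begun by Yannakakis [23] led to unconditional lower bounds for linear [10] and semidefinite [18] formulations of hard problems. For the matching polytope, which has an efficient generator, such bounds were proved for linear programs in [22] and announced for semidefinite programs in [19]; see [25] for further efficiently solvable examples. These results leave open whether a richer formalism would succeed, for instance one with matching constraints as primitives. Counting arguments [21],[7],[8] reach more general cones, but do not produce polytopes with efficient generators.

We give a negative answer for all formalisms at once, and determine the exponent of the loss. We ask of a formalism only that membership of a point and validity of an inequality have short proofs. Assuming co-*NP* ⊄ *AM*, we find centrally symmetric polytopes in $\mathbb R^N$ with efficient generators that no such formalism approximates within $N^{1/2-\varepsilon}$ by descriptions of polynomial length. By John's theorem [15], one ellipsoid comes within $\sqrt N$. Thus, in the worst case, no certifiable formalism improves on the exponent of a single quadratic inequality.

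The generators are non-uniform: they receive polynomially many bits of advice for each dimension. The degree of their running time depends on ε, and the length of a description is measured in bits. Some complexity assumption is necessary. In fact, if the formalism may also use advice, there is a dichotomy: the best exponent is 0 if co-*NP* ⊆ *NP*/poly, and 1/2 otherwise.

The polytopes of this result need not have integral vertices. For zero-one problems we obtain, under the same conditions, the exponent 1/3 − ε.

The main new tool is a code built from a graph. If the graph has no large independent set, the code can be list decoded from very small agreement. If it has one, the codewords fall into strongly correlated pairs. Several ingredients are borrowed. Dobzinski and Vondrák [9] used list decoding to hide perturbations in efficiently computable functions. Codes with hidden close pairs appear in [17], and rank arguments for linearized polynomial systems in [5]. We also use the pairwise checks of verifiable secret sharing [3], the decoding method of [20],[12], and the double-sampling argument of [14].

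## 2. TRACTABLE POLYTOPES AND GOOD MODELS

We write $\|x\|$ for the Euclidean norm and CH for the convex hull.

**Definition 1** A *tractable sequence* consists of full-dimensional rational polytopes $P_N=-P_N\subseteq\mathbb R^N$, one for each $N$ in an infinite set, for which there is an algorithm of the following kind. It receives an advice string that depends only on $N$ and has length polynomial in $N$. Given a rational point $p\in\mathbb R^N$, in polynomial time it either asserts correctly that $p\in P_N$, or returns an inequality valid for $P_N$ and violated by $p$. The coefficients returned are integers whose length is polynomial in $N$.

Apart from the advice, this is a small polynomial-time generator in the sense of [16].

**Definition 2** A *model* consists of a set $L\subseteq\{0,1\}^*$ and, for each $z\in L$, a convex set $K_z$ containing the origin of some Euclidean space. The model is *good* if there are languages IN and VAL in *NP* such that, for all integer vectors $x,f$ and positive integers $g$:

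(i) If $z\in L$ and $x\in K_z$, then $\langle z,x\rangle\in$ IN. If $\langle z,x\rangle\in$ IN, then $z\in L$ and $x\in 2K_z$.

(ii) If $z\in L$ and $f\cdot x\le g$ holds on $K_z$, then $\langle z,f,g\rangle\in$ VAL. If $\langle z,f,g\rangle\in$ VAL, then $z\in L$ and $f\cdot x\le 2g$ holds on $K_z$.

The factors 2 leave room for numerical error.

**Definition 3** A model *approximates* a sequence $(P_N)$ *within* $\gamma(N)$ if there are strings $z_N\in L$, of length polynomial in $N$, such that
$$P_N\subseteq K_{z_N}\subseteq\gamma(N)P_N .$$

The strings $z_N$ need not be efficiently computable. Here are three kinds of model.

(1) *Ellipsoids.* The string $z$ encodes a rational positive definite matrix $A$, and $K_z=\{x: x^TAx\le1\}$.

(2) *Formulations over a combinatorial problem.* Let $C$ be a zero-one problem with a small facial description in *NP* [16]. That is, the feasible sets $S(y)$ consist of 0-1 vectors recognizable in polynomial time, and the polytopes CH$(S(y))$ are defined by an *NP* family of inequalities of polynomial length. A formulation $z$ is a system of rational linear inequalities, together with conditions requiring specified subvectors of the variables to lie in specified polytopes CH$(S(y))$. The set $K_z$ is the projection of the solution set on specified variables, and $z\in L$ if $0\in K_z$.

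(3) *Efficiently solvable convex programs.* Here $L\in$ *NP*, the dimension is at most $|z|$, and $K_z$ lies between the balls of radii $2^{-|z|}$ and $2^{|z|}$ about the origin. The weak optimization problem [11] for $K_z$ is solvable in polynomial time. This covers projections of semidefinite and relative-entropy programs, when these come with the bounds and interior points that the ellipsoid method requires.

**Lemma 1** All these models are good. Model (1) approximates every tractable sequence within $2\sqrt N$.

**Proof** In (1), both questions are decided by rational arithmetic.

In (2), membership is certified by at most $\dim+1$ points from each set $S(y)$ involved, after which a linear program checks the claim. By duality, a valid inequality follows from a subset of the defining inequalities no larger than the number of variables. We guess this subset together with the *NP* proofs for its members. Both certificates also include a proof that $0\in K_z$.

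In (3), approximate optimization gives VAL. It also gives a weak membership test [11, Chapter 4], and applying that test to $2x/3$ gives IN.

By John's theorem there is an ellipsoid $\{x:x^TAx\le 1\}$ between $P_N$ and $\sqrt N P_N$. Since $P_N$ is defined by inequalities of polynomial length, the eigenvalues of $A$ lie between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. Rounding $A/2$ to polynomially many bits therefore gives a matrix $A'$ with $A/4\preceq A'\preceq A$. □

We shall use the following known facts.

**(A)** [13],[24] For each integer $r>2$ there is a polynomial-time reduction that maps satisfiable formulas to $n$-vertex graphs with an independent set of size at least $n^{1-1/r}$, and unsatisfiable formulas to $n$-vertex graphs whose independent sets have size at most $n^{1/r}$. We call these *yes-graphs* and *no-graphs*.

**(B)** [11, Sections 6.4, 6.5] Consider full-dimensional polytopes whose vertices have a known polynomial bound on their length. Suppose linear functions can be maximized over them in polynomial time. Then, given a rational point, one can in polynomial time either find a facet-defining inequality that it violates, or express it as a convex combination of vertices.

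**(C)** [2],[6] Every language with a constant-round public-coin interactive proof is in *AM*. If co-*NP* ⊆ *AM*, then the polynomial hierarchy collapses.

## 3. THE APPROXIMATING POWER OF GOOD MODELS

We now show that the exponent in Lemma 1 cannot be improved.

**Theorem 1** Assume co-*NP* ⊄ *AM*. For every ε > 0 there is a tractable sequence that no good model approximates within $N^{1/2-\varepsilon}$.

**Corollary 1** Let $C$ be a zero-one problem whose formulations approximate every tractable sequence within $N^{1/2-\varepsilon}$, for some fixed ε > 0. Then $C$ has no small facial description in *NP*, unless co-*NP* ⊆ *AM*. □

Unlike the corresponding result in [16], this corollary does not assume that $C$ is NP-complete.

The plan of the proof is as follows. From a graph we construct two exponentially large families of vectors. The first supplies points, and the second supplies inequalities. For a no-graph, all the points satisfy all the inequalities, and a polytope with an efficient generator lies between the two families. For a yes-graph, the families can be paired so that each point violates its partner by a factor $N^{1/2-\varepsilon}$. A description in a good model, checked on one random point and one random inequality, then distinguishes the two cases.

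Fix an integer $r\ge\max(16,8/\varepsilon)$. Let $G$ be a graph on $[n]=\{1,\dots,n\}$. Throughout, $n$ is sufficiently large in terms of $r$, and polynomial bounds may depend on $r$. Put
$$u=n^r,\qquad m=u^r,\qquad d=m^2,\qquad \beta=u^{11}d,\qquad \Gamma=m/u^{15}.$$
The polytopes will have dimension $N=d$, so that $\Gamma\ge N^{1/2-\varepsilon}$.

Let $q$ be the least prime with $q\ge n$; then $q\le 2n$. Let $F$ be the field with $q$ elements. Let $\mathbb F$ be its extension with $Q=q^{r^2}\ge m$ elements, and let ω generate the multiplicative group of $\mathbb F$.

### The code

Let $\xi_1,\dots,\xi_n$ be the coordinate functions on $\{0,1\}^n$, taking values in $F$. Let $A_j$ be the vector space with basis the monomials $\xi_S=\prod_{s\in S}\xi_s$, $|S|\le j$.

A *message* is a linear functional λ on $A_{r+2}$ such that $\lambda(\xi_S)=0$ whenever $S$ contains an edge of $G$. Let $V$ be the space of messages, and put
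$$V_0=\{\lambda\in V:\lambda(1)=0\},\qquad V_1=\{\lambda\in V:\lambda(1)=1\}.$$
For an independent set $I$, evaluation at the characteristic vector $1_I$ is a message $\delta_I\in V_1$. Hence $\lambda\mapsto\lambda+\delta_I$ is a bijection from $V_0$ to $V_1$.

A *block* is an element of $[n]^r$. An *index* is a vertex or a block, so there are at most $2u$ indices. To each index $j$ we attach a function $\ell_j\in A_1$:

- for a vertex $s$, $\ell_s=1-\xi_s$;
- for a block $b$, $\ell_b$ is a homogeneous linear form in $\xi_1,\dots,\xi_n$, chosen uniformly and independently.

**Lemma 2** With probability $1-o(1)$ the following hold.

(a) Every subspace of codimension at least $r$ in the space of linear forms contains $\ell_b$ for at most $n^2$ blocks $b$.

(b) For every $I\subseteq[n]$ with $|I|\ge n^{1-1/r}$, at least $n^{r-3}$ blocks $b\in I^r$ satisfy $\ell_b(1_I)=0$.

**Proof** There are at most $q^{rn}$ subspaces of codimension $r$. A given one contains at least $n^2$ of the forms with probability at most $\binom{n^r}{n^2}q^{-rn^2}\le1/(n^2)!$. This proves (a).

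In (b), the count is binomial with mean at least $n^{r-2}/2$. It falls below half its mean with probability at most $\exp(-n^{r-2}/16)$, and there are at most $2^n$ sets $I$. □

From now on we assume (a) and (b).

**Lemma 3** Let $j\ge r$, and let Δ be a nonzero linear functional on $A_j$ that vanishes on $A_{r-1}$. Then at most $n^2$ blocks $b$ satisfy $\Delta(\ell_bh)=0$ for all $h\in A_{j-1}$.

**Proof** Choose a smallest $S$ with $\Delta(\xi_S)\ne0$. Then $r\le|S|\le j$. For $s,s'\in S$, the value $\Delta(\xi_{s'}\xi_{S\setminus\{s\}})$ is nonzero exactly when $s'=s$. So the $|S|$ linear conditions $\Delta(\ell\,\xi_{S\setminus\{s\}})=0$ on a form ℓ are independent. Apply Lemma 2(a). □

The *share* of a message λ at index $j$ is the functional $\lambda_j$ on $A_{r+1}$ given by
$$\lambda_j(h)=\lambda(\ell_jh).$$
If $ss'$ is an edge and $h\in A_r$, then $\lambda(\xi_s\xi_{s'}h)=0$, and therefore
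$$\lambda(h)=\lambda_s(h)+\lambda_{s'}(\xi_sh).\tag{1}$$
Thus the shares at the ends of an edge determine λ on $A_r$.

For a functional $y$ on $A_{r+1}$, let $\hat y$ be the univariate polynomial whose coefficients are the values of $y$ on the monomials, in a fixed order. Its degree is less than $\dim A_{r+1}\le nu$.

A *position* is an $r$-tuple of blocks. We identify the $m$ positions with distinct elements of $\mathbb F$. A position *uses* its $r$ blocks and all the vertices occurring in them. A *cell* is a pair $(t,\sigma)$, where $t$ is a position and σ assigns an element of $\mathbb F^{4r}$ to each index used by $t$. The set $E$ of cells has size polynomial in $n$.

The *word* $w(\lambda)\subseteq E$ consists of one cell $(t,\sigma)$ for each position $t$, namely the one with
$$\sigma(j)=\big(\hat\lambda_j(t),\ \hat\lambda_j(\omega t),\ \dots,\ \hat\lambda_j(\omega^{4r-1}t)\big)$$
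for every index $j$ used by $t$.

**Lemma 4** Let $\lambda\in V_0$.

(a) If $G$ is a no-graph and $\mu\in V_1$, then $|w(\lambda)\cap w(\mu)|\le u^2$.

(b) If $I$ is independent and $|I|\ge n^{1-1/r}$, then $|w(\lambda)\cap w(\lambda+\delta_I)|\ge m/u^3$.

**Proof** (a) By (1) with $h=1$, the vertices $s$ with $\lambda_s=\mu_s$ form an independent set. At most $(n^{1/r})^{r^2}=u$ positions use only such vertices. Any other position at which the words agree is a root of one of at most $n$ nonzero polynomials $\hat\lambda_s-\hat\mu_s$. The total is at most $u+n^2u\le u^2$.

(b) The two messages have the same share at $j$ whenever $\ell_j(1_I)=0$. This holds for the vertices in $I$ and for the blocks of Lemma 2(b). These blocks form at least $(n^{r-3})^r=m/u^3$ positions. □

The next lemma is the heart of the proof.

**Lemma 5** There is a polynomial-time algorithm that, given $G$, the forms $\ell_b$, and a set $X\subseteq E$ with $|X|<m^4$, outputs a list of messages. If $G$ is a no-graph, the list includes every λ with $|w(\lambda)\cap X|>u^5$.

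**Proof** We first compute a set $L_j$ of candidate shares for each index $j$, by the method of [12].

There are $u^{4r}=m^4$ monomials in $4r$ variables that have degree less than $u$ in each variable. So we can find a nonzero combination $\Phi_j$ of them, over $\mathbb F$, that vanishes at $\sigma(j)$ for every $(t,\sigma)\in X$ such that $t$ uses $j$. Let $L_j$ be the set of functionals $y$ on $A_{r+1}$ for which
$$\Phi_j\big(\hat y(T),\hat y(\omega T),\dots,\hat y(\omega^{4r-1}T)\big)\tag{2}$$
is the zero polynomial in $T$.

The polynomial $T^{Q-1}-\omega$ is irreducible over $\mathbb F$ [12], and modulo it we have $\hat y(\omega^iT)=\hat y(T)^{Q^i}$. So for $y\in L_j$, the residue of $\hat y$ is a root of
$$\Phi_j(Y,Y^Q,\dots,Y^{Q^{4r-1}})$$
in the field $\mathbb F[T]/(T^{Q-1}-\omega)$. This polynomial is nonzero because $u\le Q$, and its degree is less than $Q^{4r}$. The residue determines $y$, since $nu<Q$. Berlekamp's deterministic algorithm [4] finds the roots in time polynomial in the degree, the characteristic and the logarithm of the field size. Hence the sets $L_j$ can be computed in polynomial time. Their total size is less than $n^\rho$, where $\rho=5r^3$.

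We now run the following procedure for each of the polynomially many ways of making its choices.

*Algorithm D*

(i) Choose an edge $ss'$ and candidates $y_s\in L_s$, $y_{s'}\in L_{s'}$. Put $\nu(h)=y_s(h)+y_{s'}(\xi_sh)$ for $h\in A_r$.

(ii) Choose blocks $b_1,\dots,b_\rho$ and candidates $y^{(i)}\in L_{b_i}$.

(iii) For every block $b$, retain those $y\in L_b$ that satisfy
$$y(h)=\nu(\ell_bh)\quad\text{for all }h\in A_{r-1},\tag{3}$$
$$y(\ell_{b_i}h)=y^{(i)}(\ell_bh)\quad\text{for all }h\in A_r\text{ and all }i.\tag{4}$$

(iv) Solve the linear system stating that a message agrees with ν on $A_r$ and has share $y$ at $b$ for every retained pair $(b,y)$. If the solution is unique, output it.

Suppose that $G$ is a no-graph and $|w(\lambda)\cap X|>u^5$. We show that some choice outputs λ.

Call an index $j$ *found* if $\lambda_j\in L_j$. If $j$ is not found, then (2) with $y=\lambda_j$ is a nonzero polynomial of degree at most $4rnu^2$. It vanishes at every position that uses $j$ and whose cell in $w(\lambda)$ belongs to $X$. So at most $2u\cdot4rnu^2\le u^4$ cells of $w(\lambda)\cap X$ have positions that use an index not found. In particular, more than $u^3$ positions use only found indices.

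Let $H$ be the set of found blocks all of whose vertices are found. Then $|H|^r>u^3$, so $|H|>n^3$. Consequently more than $n^{3/r}$ vertices are found. Since $G$ is a no-graph, two of them are adjacent. Choose them, with their true shares, in step (i). By (1), ν is the restriction of λ to $A_r$.

In step (ii), draw $b_1,\dots,b_\rho$ uniformly and independently from $H$, and take their true shares. Every true share $y=\lambda_b$ satisfies (3). It also satisfies (4), both sides being $\lambda(\ell_b\ell_{b_i}h)$.

Now let $y\in L_b$ satisfy (3), with $y\ne\lambda_b$. Then $\Delta=y-\lambda_b$ is nonzero on $A_{r+1}$ and vanishes on $A_{r-1}$. Condition (4) says that $\Delta(\ell_{b_i}h)=0$ for all $h\in A_r$ and all $i$. By Lemma 3 this has probability at most $(n^2/|H|)^\rho\le n^{-\rho}$. There are fewer than $n^\rho$ candidates. So for some choice in step (ii), only true shares are retained, and these include $\lambda_b$ for all $b\in H$.

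For this choice, λ solves the system in step (iv). The difference Δ of two solutions vanishes on $A_r$, and satisfies $\Delta(\ell_bh)=0$ for all $b\in H$ and $h\in A_{r+1}$. Since $|H|>n^2$, Lemma 3 gives $\Delta=0$. Thus λ is output. □

The hypothesis on $G$ was used only to find one edge. For a yes-graph and $X=w(\lambda+\delta_I)$, the algorithm may overlook λ despite Lemma 4(b), because the found vertices may be just those of $I$.

### From words to vectors

For each cell $e$, choose vectors $\pi_e,\pi'_e\in\{-1,1\}^d$ uniformly and independently. Put
$$v_\lambda=\sum_{e\in w(\lambda)}\pi_e .$$
The vectors $\pi'_e$, and parts (c) and (d) of the next lemma, are needed only in Section 4.

**Lemma 6** With probability $1-o(1)$, uniformly in $G$, the following hold.

(a) For all messages λ and μ, the product $v_\lambda\cdot v_\mu$ differs from $d\,|w(\lambda)\cap w(\mu)|$ by at most $ud$.

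(b) For every $c\in\mathbb R^d$, fewer than $d$ cells satisfy $|c\cdot\pi_e|>n\|c\|$.

(c) Any two of the $2|E|$ chosen vectors have inner product at most $nm$ in absolute value.

(d) For every $c\in\mathbb R^d$, at most $nd$ cells $e$ satisfy $c\cdot\pi_e>\max_{e'\in E}c\cdot\pi'_{e'}$.

**Proof** Let Π be the matrix with columns $\pi_e$. We use two estimates from [1], valid for a fixed $y\ne0$ and $0<\eta<1$:
$$\Pr\Big[\,\big|\|\Pi y\|^2-d\|y\|^2\big|>\eta d\|y\|^2\Big]\le2\exp(-d\eta^2/12),\qquad 
\mathbb E\exp\frac{\|\Pi y\|^2}{4\|y\|^2}\le2^{d/2}.$$

(a) Apply the first estimate, with $\eta=u/m$, to the vectors $y_\pm=1_{w(\lambda)}\pm1_{w(\mu)}$. Each application fails with probability at most $2\exp(-u^2/12)$, while $\ln|V|\le n^{r+2}\ln q=o(u^2)$. So with probability $1-o(1)$ none fails. The claim follows from
$$4\,v_\lambda\cdot v_\mu=\|\Pi y_+\|^2-\|\Pi y_-\|^2,\qquad \|y_+\|^2+\|y_-\|^2=4m.$$

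(b) A counterexample gives a vector $y$ with exactly $d$ nonzero entries, all ±1, such that $c\cdot\Pi y>nd\|c\|$. Hence $\|\Pi y\|^2>n^2d\|y\|^2$. By the second estimate, this has probability at most $2^{d/2}\exp(-n^2d/4)$ for each $y$. There are at most $(2|E|)^d$ such vectors, and $\ln|E|=O(\ln n)$.

(c) By Hoeffding's inequality, each pair fails with probability at most $2\exp(-n^2/2)$.

(d) Generate the vectors by first drawing two for each cell, and then tossing a fair coin for each cell to decide which is primed. Open half-spaces have VC-dimension $d+1$, so they cut out at most $(2|E|+1)^{d+1}$ subsets of the $2|E|$ draws. A fixed subset with more than $nd$ members contains no primed vector with probability at most $2^{-nd}$. A union bound finishes the proof. □

A *datum* consists of $G$, the forms $\ell_b$ and the vectors $\pi_e,\pi'_e$. Its length is polynomial in $n$. Call it *regular* if the conclusions of Lemmas 2 and 6 hold.

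For a regular datum and $\lambda\in V_0$, Lemmas 4 and 6(a) give the following two inequalities. If $G$ is a no-graph and $\mu\in V_1$, then
$$|v_\lambda\cdot v_\mu|\le(u^2+u)d\le\beta.\tag{5}$$
If $I$ is independent and $|I|\ge n^{1-1/r}$, then
$$v_\lambda\cdot v_{\lambda+\delta_I}\ge(m/u^3-u)d>4md/u^4=4\Gamma\beta.\tag{6}$$

### The polytope

Put $R=2u^5m$ and $J=\lceil\log_2m\rceil$. As a polyhedral substitute for the ball of radius $R$, we take the Minkowski sum $B=B_0+\dots+B_J$, where
$$B_j=\{x\in\mathbb R^d:\ \|x\|_\infty\le R/2^j,\ \|x\|_1\le2^{j+1}R\}.$$
The vertices of $B_j$ have entries in $\{0,\pm R/2^j\}$, and linear functions can be maximized over $B$ by sorting. Points of $B_j$ have norm at most $\sqrt2R$, so points of $B$ have norm at most $uR/4$.

Moreover, $B$ contains every $x$ with $\|x\|\le R$. To see this, assign coordinate $i$ to the largest $j\le J$ with $|x_i|\le R/2^j$. For $j<J$, the coordinates assigned to $j$ exceed $R/2^{j+1}$ in absolute value, so their absolute values sum to at most $2^{j+1}R$. For $j=J$ the sum is at most $\sqrt d\,R=mR\le2^JR$.

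Define
$$D=\mathrm{CH}\big(B\cup\{\pm v_\lambda:\lambda\in V_0\}\big),$$
$$P=\{x\in D:\ |v_\mu\cdot x|\le\beta\ \text{ for all }\mu\in V_1\}.$$
The polytope $P$ is full-dimensional and symmetric.

**Lemma 7** For a regular datum whose graph is a no-graph, $P$ contains $v_\lambda$ for every $\lambda\in V_0$. One polynomial-time algorithm, given such a datum as advice, is a generator for $P$ as in Definition 1.

**Proof** The first assertion is (5). We construct the generator in three steps.

First, given a rational vector $c$, we can list all messages λ with
$$|c\cdot v_\lambda|>R\|c\|.\tag{7}$$
Let $X=\{e:|c\cdot\pi_e|>n\|c\|\}$. By Lemma 6(b), $|X|<d<m^4$. Every cell satisfies $|c\cdot\pi_e|\le m\|c\|$. So if $|w(\lambda)\cap X|\le u^5$, then
$$|c\cdot v_\lambda|\le(u^5m+mn)\|c\|\le R\|c\|.$$
Thus Lemma 5, applied to $X$, finds every solution of (7).

Second, we can maximize $c\cdot x$ over $D$. The maximum over $B$ is at least $R\|c\|$, so only messages satisfying (7) can improve on it. Hence fact (B) applies to $D$.

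Third, let a point $p$ be given. If $p\notin D$, return a violated facet of $D$. Otherwise write $p$ as a convex combination of vertices of $D$. For each of these vertices $y$, list the messages $\mu\in V_1$ that satisfy (7) with $c=y$. If one of them has $|v_\mu\cdot p|>\beta$, return the corresponding inequality. Otherwise assert that $p\in P$.

To justify this assertion, suppose that $|v_\mu\cdot p|>\beta$ for some $\mu\in V_1$. Then $|v_\mu\cdot y|>\beta$ for one of the vertices $y$. By (5), $y$ is not of the form $\pm v_\lambda$ with $\lambda\in V_0$, so $y\in B$. Hence
$$|v_\mu\cdot y|>\beta=uR^2/4\ge R\|y\|,$$
and μ was listed. □

### The protocol

Let IN and VAL be the languages of a good model. Say that a string $z$ *certifies* a datum if

- $\langle z,v_\lambda\rangle\in$ IN for all $\lambda\in V_0$, and
- $\langle z,v_\mu,\Gamma\beta\rangle\in$ VAL for all $\mu\in V_1$.

**Lemma 8** Assume co-*NP* ⊄ *AM*, and let κ be a positive integer. For infinitely many $n$ there is a regular datum, whose graph is an $n$-vertex no-graph, that no string of length at most $n^\kappa$ certifies.

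**Proof** Suppose not. We give an interactive proof of unsatisfiability. Apply reduction (A) to the input formula. If the resulting graph $G$ is smaller than a suitable constant, decide directly. Otherwise proceed as follows.

(i) Arthur chooses the forms and the vectors at random.

(ii) Merlin sends a string $z$ with $|z|\le n^\kappa$.

(iii) Arthur chooses $\lambda\in V_0$ and $\mu\in V_1$ uniformly and independently.

(iv) Merlin sends *NP* proofs that $\langle z,v_\lambda\rangle\in$ IN and $\langle z,v_\mu,\Gamma\beta\rangle\in$ VAL. Arthur accepts if both are correct.

The datum is regular with probability $1-o(1)$. Step (iii) consists of choosing a field element for each nonempty independent set of size at most $r+2$. All sampling can be done with coin tosses up to an error $o(1)$.

If $G$ is a no-graph and the datum is regular, Merlin can send a certifying string, and Arthur accepts.

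Suppose that $G$ is a yes-graph, with large independent set $I$, and that the datum is regular. Fix any $z$. Let $p_0$ and $p_1$ be the fractions of $\lambda\in V_0$ and of $\mu\in V_1$ for which the respective proofs exist. If both existed for λ and $\mu=\lambda+\delta_I$, then $v_\lambda/2$ would lie in $K_z$, and $v_\mu\cdot x\le2\Gamma\beta$ would hold on $K_z$. This contradicts (6). Since $\lambda\mapsto\lambda+\delta_I$ is a bijection, $p_0+p_1\le1$. So Arthur accepts with probability at most $p_0p_1\le1/4$.

By (C), unsatisfiability is in *AM*, contrary to the assumption. □

**Proof of Theorem 1** There are only countably many triples (IN, VAL, κ) in which IN and VAL are the languages of some good model. Enumerate them. For the $i$-th triple, choose a datum from Lemma 8, with more vertices than any chosen before. Let $P_N$, where $N=d=n^{2r^2}$, be its polytope. By Lemma 7 these polytopes form a tractable sequence.

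Suppose a good model approximates this sequence within $N^{1/2-\varepsilon}$. Then $P_N\subseteq K_{z_N}\subseteq\Gamma P_N$, with $|z_N|\le n^\kappa$ for some fixed κ. The first inclusion puts every $v_\lambda$, $\lambda\in V_0$, in $K_{z_N}$. The second makes $v_\mu\cdot x\le\Gamma\beta$ valid on $K_{z_N}$ for every $\mu\in V_1$. So each $z_N$ certifies its datum. This is impossible for the datum chosen for this model's triple (IN, VAL, κ). □

Call a model *good with advice* if it satisfies Definition 2 with *NP*/poly in place of *NP*. For these models we can identify the exact assumption needed.

**Theorem 2**

(a) If co-*NP* ⊆ *NP*/poly, then one model that is good with advice approximates every tractable sequence within 1.

(b) Otherwise, for every model that is good with advice and every ε > 0, there is a tractable sequence that the model does not approximate within $N^{1/2-\varepsilon}$.

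**Proof** (a) Let $z$ be a Boolean circuit whose outputs are read as inequalities $f\cdot x\le g$ with $g\ge0$. Let $K_z$ be the set of points satisfying all of them. Validity is in *NP* by duality, as in Lemma 1. Membership is in co-*NP*, and hence in *NP*/poly.

Given a tractable sequence, take a box of polynomial description length containing $P_N$. Let $l$ be a polynomial bound on the length of a vertex of any polytope defined by the box and by outputs of the generator. Let $z_N$ be a polynomial-size circuit whose outputs are the inequalities of the box and the generator's answers on points of length at most $l$. Then $P_N\subseteq K_{z_N}$. A vertex of $K_{z_N}$ outside $P_N$ would violate the generator's answer on that vertex, which is one of the inequalities defining $K_{z_N}$. So $K_{z_N}=P_N$.

(b) The protocol of Lemma 8 now uses polynomial advice, and *AM* with polynomial advice is *NP*/poly. So Lemma 8 holds for the given model. Repeat the proof of Theorem 1, enumerating only κ. □

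## 4. ZERO-ONE PROBLEMS

The same code gives lower bounds for polytopes whose vertices are vertices of a cube. We use the coordinates ±1, which places the center of the cube at the origin.

**Theorem 3** Assume co-*NP* ⊄ *AM*. For every ε > 0 there are sets $S_N=-S_N\subseteq\{-1,1\}^N$, for infinitely many $N$, such that:

(a) linear functions can be maximized exactly over $S_N$ in polynomial time with polynomial advice;

(b) no good model approximates the sequence CH$(S_N)$ within $N^{1/3-\varepsilon}$.

**Proof** Keep the notation of Section 3, but put $N=md=m^3$. Then $\Gamma=N^{1/3-5/r}\ge N^{1/3-\varepsilon}$. Regard a vector in $\mathbb R^N$ as having one *segment* of length $d$ for each position. Let $\bar v_\lambda$ be the vector whose segment at $t$ is $\pi_e$, where $e$ is the cell of $w(\lambda)$ at $t$.

Let $S'$ be the set of ±1 vectors in which all but at most $u^5$ segments have the form $\pm\pi'_e$, $e\in E$. Put
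$$S=S'\cup\{\pm\bar v_\lambda:\lambda\in V_0\}.$$

Consider a regular datum with a no-graph, and an objective vector $c$ with segments $c_t$. Put $a_t=\max_{e\in E}|c_t\cdot\pi'_e|$. The maximum of $c\cdot x$ over $S'$ is $\sum_ta_t$ plus the sum of the $u^5$ largest of the nonnegative numbers $\|c_t\|_1-a_t$. A maximizer is found by sorting.

Let $X$ be the set of cells $e=(t,\sigma)$ with $c_t\cdot\pi_e>a_t$. By Lemma 6(d), $|X|\le mnd<m^4$. If $|w(\lambda)\cap X|\le u^5$, then all but at most $u^5$ segments of $\bar v_\lambda$ contribute at most $a_t$, and each remaining segment contributes at most $\|c_t\|_1$. In that case $c\cdot\bar v_\lambda$ does not exceed the maximum over $S'$. All other messages are listed by Lemma 5. The vectors $-\bar v_\lambda$ are handled by applying the same procedure to $-c$. So we can maximize over $S$ in polynomial time, with the datum as advice.

For any regular datum, Lemma 6(c) shows that $\bar v_\lambda\cdot\bar v_\mu$ differs from $d\,|w(\lambda)\cap w(\mu)|$ by at most $m\cdot nm\le ud$. Hence (5) and (6) hold with $\bar v$ in place of $v$. Lemma 8 used only (6) and the fact that the vectors are computable in polynomial time, so it too holds for $\bar v$.

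Lemma 6(c) also gives $|\bar v_\mu\cdot x|\le(u^5+n)d\le\beta$ for $x\in S'$. So for a no-graph, CH$(S)$ contains every $\bar v_\lambda$ with $\lambda\in V_0$, and satisfies $\bar v_\mu\cdot x\le\beta$ for every $\mu\in V_1$. Choose a sequence of data as in the proof of Theorem 1, and let $S_N$ be the corresponding sets. The last paragraph of that proof gives (b). □

Two questions remain. For centrally symmetric zero-one problems, Theorem 3 and Lemma 1 leave the best exponent between 1/3 and 1/2. Also, our algorithms are correct only when the graph in their advice is a no-graph, and they cannot check this. It would be interesting to know which assumptions give the same bounds for generators without advice.
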